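\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf
A short proof of output-feedback stability for Dual control with an observability constraint under small noise and initial error
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We give a short and complete proof of the stability theorem of Flayac, Nair and Shames for Fast Moving Horizon Parameter Estimation coupled with observability-constrained Model Predictive Control. The theorem concerns small noise and a small initial parameter error. It assumes a feasible control problem, an observable first window, a contracting optimisation routine and an input-to-state stabilising nominal feedback with a homogeneous Lyapunov gain. Two noise-free computations and uniform continuity replace the perturbation estimates of the original argument. The published statement leaves three requirements implicit and contains an index mismatch. We settle these points and show by examples that they cannot be ignored.
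\end{abstract}

\section{INTRODUCTION}

In a nonlinear system, the input determines how much the measurements reveal about an unknown parameter. An adaptive controller must therefore keep the data informative while it regulates the state, which is the \emph{dual control} problem of \cite{feldbaum}. Flayac, Nair and Shames \cite{fns} address it with a fast Moving Horizon Estimation (MHE) algorithm and a Model Predictive Control (MPC) law that bounds the predicted Observability Grammian from below. Their main result, \cite[Theorem 6.1]{fns}, says that, for small noise and initial error, the closed loop is well defined at all times, stays bounded and satisfies an input-to-state stability (ISS) Lyapunov inequality.

The only proof of this theorem that we know of is the sketch in \cite{fns}. It expands the Hessian of the MHE cost into a Grammian and a remainder, and uses Lipschitz bounds on these terms to obtain a local solution \cite[Propositions 4.2 and 4.3]{fns}. It then runs a strong induction, in which comparison-function manipulations, not written out, give the Lyapunov inequality and \cite[Remark 3.7]{jiang} gives invariance. Neighbouring results have different hypotheses. In \cite{fs}, continuity is used to pass from the Grammian to the Hessian at a fixed time, and perturbed continuous-time MHE is studied through a time-uniform Implicit Function Theorem. In \cite{zanelli}, a Lyapunov function is built for a plant coupled with a contracting MPC solver. In \cite{schiller}, small-gain conditions are derived for MHE-based MPC under exponential detectability that is uniform in the input.

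The idea of this paper is that the theorem can be checked without noise. The closed loop itself may be discontinuous, since no continuity is required of the control selection, the optimisation routine or the Lyapunov function. However, the theorem depends on just two quantities that \emph{are} continuous and time invariant. The first is the Hessian of the MHE cost minus the matrix constrained by the controller. Without errors, it is the Hessian of a convex penalty. The second is a scalar upper bound on the Lyapunov increment. Without noise, it is negative definite for an explicit weight. Compactness extends both facts to small noise, and an ordinary induction concludes.

Thus there is no Hessian remainder to estimate, no noise term to separate from the state and the error, and no external invariance result. The proof uses only elementary calculus. It also covers $\mathcal{C}^2$ instead of $\mathcal{C}^3$ data, any contraction rate $\gamma<1$ instead of $\gamma<\frac12$, and any prescribed Lyapunov level.

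The scheme, the form of the Lyapunov function, the use of induction and the triangle inequality for the estimation error are those of \cite{fns}. Taking a modulus of continuity as an ISS gain, and proving invariance by splitting a sublevel set in two, are known devices from the theory of inherent robustness of MPC, see \cite{limon}, \cite{allan}. Our contribution is the reduction to the two quantities above and the complete proof that results.

Sections \ref{sec:not}--\ref{sec:mpc} recall the notation, the system, the estimator and the controller. Section \ref{sec:stab} contains the whole proof and compares the statement with the published one. Section \ref{sec:ex} gives the examples that justify our reading of that statement.

\section{NOTATIONS}\label{sec:not}

Vectors carry the Euclidean norm $\|\cdot\|$, and $\bar B(x,r)$ is the closed ball with centre $x$ and radius $r$. A horizon $L\geq1$ is fixed. For states and disturbances we write $x_{t,L}=(x_{t-L+1},\dots,x_t)$, and for inputs $u_{t,L}=(u_{t-L+1},\dots,u_{t-1})$. The norm of such a window is the largest norm of its entries, and $\|w\|_\infty=\sup_t\|w_t\|$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semi-definite. The class $\mathcal K$ consists of the continuous, strictly increasing maps $\mathbb R^+\to\mathbb R^+$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones. A $\mathcal{KL}$-function is of class $\mathcal K$ in its first argument and decreases to $0$ in its second.

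\section{PROBLEM SETUP}\label{sec:setup}

The plant and its measurements are
\begin{align}
x_{t+1}&=f(x_t,u_t,\bar p),\label{eq:sys}\\
x^0_t&=x_t+v^0_t,\qquad y_t=h(x_t,\bar p)+v_t,\notag
\end{align}
with state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathcal U\subset\mathbb R^{n_u}$, output $y_t\in\mathbb R^{n_y}$ and unknown parameter $\bar p\in\mathbb R^{n_p}$.

\begin{assumption}\label{as:reg}
The maps $f$ and $h$ are everywhere defined and $\mathcal C^2$, and $\mathcal U$ is compact.
\end{assumption}

\begin{assumption}\label{as:noise}
The disturbances satisfy $\|v\|_\infty\leq\nu$ and $\|v^0\|_\infty\leq\nu$, where $\nu>0$.
\end{assumption}

The bound $\nu$ is the small parameter of the analysis. The constants and comparison functions in the other assumptions do not depend on it.

\section{MOVING HORIZON PARAMETER ESTIMATION}\label{sec:mhe}

\subsection{Setup}

For $t\geq L-1$ and a candidate parameter $p$, let $\xi_{t-L+1}=x_{t-L+1}$ and $\xi_{k+1}=f(\xi_k,u_k,p)$. The estimation cost is
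\begin{align*}
C_t(p)=\sum_{k=t-L+1}^{t}\|y_k-h(\xi_k,p)\|^2+\theta(p).
\end{align*}

\begin{assumption}\label{as:pen}
The penalty $\theta$ is $\mathcal C^2$, convex and non-negative, and $\theta(\bar p)=0$.
\end{assumption}

As in \cite{fns}, $p_t^*$ denotes the minimiser of $C_t$ on $\bar B(\bar p,\nu)$. It is \emph{well defined} when there is exactly one.

Given $p$, any states $z=(z_1,\dots,z_L)$ and any inputs $u=(u_1,\dots,u_{L-1})$, the \emph{Observability Grammian} is
\begin{align*}
\mathcal O(p,z,u)&=2\textstyle\sum_{i=1}^L H_i^TH_i,\\
H_i&=\nabla_xh(z_i,p)Z_i+\nabla_ph(z_i,p),\\
Z_{i+1}&=\nabla_xf(z_i,u_i,p)Z_i+\nabla_pf(z_i,u_i,p),
\end{align*}
with $Z_1=0$. If $p=\bar p$ and $v_{t,L}=0$, the residuals in $C_t$ vanish and their Jacobians are the matrices $-H_i$ along the true trajectory. Hence, for $v_{t,L}=0$,
\begin{align}
\nabla^2C_t(\bar p)=\mathcal O(\bar p,x_{t,L},u_{t,L})+\nabla^2\theta(\bar p).\label{eq:hess}
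\end{align}
This is the normalisation of \cite{fns}. We use nothing about $\mathcal O$ except \eqref{eq:hess} and its continuity.

\subsection{Fast estimation algorithm}

Let $\psi_t:\mathbb R^{n_p}\to\mathbb R^{n_p}$ represent a few iterations of a routine that minimises $C_t$.

\begin{assumption}\label{as:opt}
There are $\bar r>0$ and $0<\gamma<1$ such that, whenever $p^*_t$ is well defined and $p\in\bar B(\bar p,\bar r)$,
\begin{align*}
\|\psi_t(p)-p_t^*\|\leq\gamma\|p-p_t^*\|.
\end{align*}
\end{assumption}

From an initial guess $\hat p_{L-1}$, the estimate is updated by
\begin{align}
\hat p_{t+1}=\psi_{t+1}(\hat p_t).\label{eq:update}
\end{align}
The update $\hat p_{t+1}=\psi_t(\hat p_t)$ is covered in Remark \ref{rk:reading}.

\section{OBSERVABILITY SEEKING MODEL PREDICTIVE CONTROL}\label{sec:mpc}

\subsection{Nominal feedback}

\begin{assumption}\label{as:iss}
There are maps $\kappa:\mathbb R^{n_x}\times\mathbb R^{n_p}\to\mathcal U$ and $V:\mathbb R^{n_x}\to\mathbb R^+$, and $\mathcal K_\infty$-functions $\underline\alpha,\bar\alpha,\alpha,\sigma$, such that $\kappa$ is Lipschitz with constant $L_\kappa>0$ and, for all $x$ and $d$,
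\begin{gather}
\underline\alpha(\|x\|)\leq V(x)\leq\bar\alpha(\|x\|),\notag\\
\begin{aligned}
&V\big(f(x,\kappa(x,\bar p)+d,\bar p)\big)-V(x)\\
&\qquad\leq-\alpha(\|x\|)+\sigma(\|d\|).
\end{aligned}\label{eq:nominal}
\end{gather}
\end{assumption}

\subsection{Observability constraint}

For $t\geq L-1$ and a candidate input $u$, the Grammian predicted for the next window is
\begin{align*}
\widehat{\mathcal O}_t(u)=\mathcal O\big(\hat p_t,\,&(x^0_{t-L+2},\dots,x^0_t,f(x_t^0,u,\hat p_t)),\\
&(u_{t-L+2},\dots,u_{t-1},u)\big),
\end{align*}
where the input list is empty if $L=1$. This is the matrix $\widehat\Gamma_t+S_f$ of \cite{fns}. Given $\delta'>0$ and $0<\mu<1$, set
\begin{align*}
\phi(r)=\sigma^{-1}\big(\tfrac\mu2\,\alpha(\tfrac r2)\big).
\end{align*}
The controller applies an arbitrary feasible point of the MPC problem of \cite{fns}, so the objective of that problem plays no role. In other words, $u_t=\hat u_t$ is any input such that
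\begin{gather}
\hat u_t\in\mathcal U,\qquad\|\hat u_t-\kappa(x_t^0,\hat p_t)\|\leq\phi(\|x_t^0\|),\label{eq:small}\\
\widehat{\mathcal O}_t(\hat u_t)\succeq\delta'I.\label{eq:obs}
\end{gather}
We call $\hat u_t$ \emph{well defined} when such an input exists.

\begin{assumption}\label{as:feas}
To each $M>0$ correspond $\delta'(M)>0$ and $\mu(M)\in(0,1)$ for which \eqref{eq:small}--\eqref{eq:obs} are feasible at every $t\geq L-1$ with $\|x_{t,L}\|\leq M$.\footnote{In \cite{fns}, feasibility is required as soon as $\|x_{t-L+2}\|\leq M$, which implies our assumption for $L\geq2$. For $L=1$ that state has not yet been produced, and we read the condition as bearing on $x_t$.}
\end{assumption}

\section{OUTPUT-FEEDBACK STABILITY}\label{sec:stab}

The estimation error, the augmented state and its disturbance are
\begin{align*}
e_t=\hat p_t-\bar p,\quad\chi_t=(x_t,e_t),\quad w_t=(p^*_{t+1}-\bar p,v_t^0).
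\end{align*}
For a weight $\lambda>0$ and $\chi=(x,e)$, let
\begin{align*}
W(\chi)=V(x)+\lambda\sigma(\|e\|),\quad\Omega_R=\{\chi\mid W(\chi)\leq R\}.
\end{align*}
Two more assumptions of \cite{fns} are needed.

\begin{assumption}\label{as:hom}
For some $s>0$, one has $\sigma(kr)=k^s\sigma(r)$ for all $k>0$ and $r\geq0$.
\end{assumption}

\begin{assumption}\label{as:init}
For some $M_0>0$ and $\bar\delta_0>0$, the first window satisfies $\|x_{L-1,L}\|\leq M_0$ and $\mathcal O(\bar p,x_{L-1,L},u_{L-1,L})\succeq\bar\delta_0I$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:reg}--\ref{as:init} hold. Fix any $M\geq M_0$ and run the controller with $\delta'=\delta'(M)$ and $\mu=\mu(M)$. There exist $r_{\max}>0$, $\lambda>0$, $\alpha_1\in\mathcal K_\infty$ and $\sigma_1\in\mathcal K$ with the following property. For any $0<\bar R\leq\underline\alpha(M)$ and $0<r_0\leq r_{\max}$ there is $\nu_{\max}>0$ such that, if
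\begin{align*}
\nu\leq\nu_{\max},\qquad\chi_{L-1}\in\Omega_{\bar R},\qquad\|e_{L-1}\|\leq r_0,
\end{align*}
then, for all $t\geq L-1$, $\hat u_t$ and $p_t^*$ are well defined, $\|p_t^*-\bar p\|\leq\nu$, and
\begin{gather}
\|x_{t,L}\|\leq M,\qquad\chi_t\in\Omega_{\bar R},\qquad\|e_t\|\leq r_0,\label{eq:bounds}\\
\|e_{t+1}\|\leq\gamma\|e_t\|+(1+\gamma)\|p^*_{t+1}-\bar p\|,\label{eq:err}\\
W(\chi_{t+1})\leq W(\chi_t)-\alpha_1(\|\chi_t\|)+\sigma_1(\|w_t\|).\label{eq:lyap}
\end{gather}
\end{theorem}

We first treat the two continuous quantities announced in the introduction. Both lemmas are in the setting of the theorem, and $\bar\delta=\min(\delta',\bar\delta_0)$.

\begin{lemma}\label{lem:hess}
There is $r_{\max}\in(0,\bar r]$, independent of time and of the trajectory, such that the following holds for $\nu\leq r_{\max}$. The point $p^*_{L-1}$ is well defined. If the loop has reached a time $t\geq L-1$ with $\|x_{t,L}\|\leq M$ and $\|e_t\|\leq r_{\max}$, then $\hat u_t$ and $p^*_{t+1}$ are well defined.
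\end{lemma}

\begin{proof}
Assumption \ref{as:feas} provides $u_t=\hat u_t$. Separate the data from the errors:
\begin{align*}
q&=(x_{t-L+1},u_{t-L+1},\dots,u_t)\in Q=\bar B(0,M)\times\mathcal U^L,\\
\varepsilon&=(p-\bar p,\;e_t,\;v_{t+1,L},\;v^0_{t,L}).
\end{align*}
By \eqref{eq:sys}, the states $x_{t-L+1},\dots,x_{t+1}$ are continuous functions of $q$. Therefore
\begin{align*}
\nabla^2C_{t+1}(p)-\widehat{\mathcal O}_t(u_t)=F(q,\varepsilon),
\end{align*}
where $F$ is continuous, defined for all $(q,\varepsilon)$, and the same for all $t$. At $\varepsilon=0$ the measured and predicted states are the true ones, so \eqref{eq:hess} gives
\begin{align*}
F(q,0)=\nabla^2\theta(\bar p)\succeq0.
\end{align*}
As $Q$ is compact, uniform continuity yields $r_{\max}\in(0,\bar r]$ such that $F(q,\varepsilon)\succeq-\frac{\bar\delta}2I$ whenever $q\in Q$ and the four blocks of $\varepsilon$ have norm at most $r_{\max}$. Adding \eqref{eq:obs}, we get
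\begin{align}
\nabla^2C_{t+1}(p)\succeq\tfrac{\bar\delta}2I\quad\text{for all }p\in\bar B(\bar p,\nu).\label{eq:convex}
\end{align}
Thus $C_{t+1}$ is strictly convex on this compact ball and has exactly one minimiser there.

The same argument applies to $\nabla^2C_{L-1}(p)-\mathcal O(\bar p,x_{L-1,L},u_{L-1,L})$, with data $(x_0,u_{L-1,L})$, errors $(p-\bar p,v_{L-1,L})$ and Assumption \ref{as:init} in place of \eqref{eq:obs}. We keep the smaller of the two radii.
\end{proof}

The second quantity is the function of $a,b,c\geq0$ given by
\begin{align*}
D(a,b,c)={}&\sigma\big(\phi(a+c)+L_\kappa(b+c)\big)-\alpha(a)\\
&+\lambda\sigma\big(\gamma b+(1+\gamma)c\big)-\lambda\sigma(b).
\end{align*}
Its two lines will bound the increments of the two terms of $W$ when $(a,b,c)=(\|x_t\|,\|e_t\|,\|w_t\|)$.

\begin{lemma}\label{lem:scalar}
There are $\lambda>0$, $\alpha_1\in\mathcal K_\infty$ and $\sigma_1\in\mathcal K$ such that, for $(a,b)\in[0,M]\times[0,\bar r]$ and $c\geq0$,
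\begin{align*}
D(a,b,c)\leq-\alpha_1(a+b)+\sigma_1(c).
\end{align*}
\end{lemma}

\begin{proof}
Let $\eta=2^{-1/s}$. The usual weak triangle inequality $r+r'\leq\max(\frac r\eta,\frac{r'}{1-\eta})$ and homogeneity give $\sigma(r+r')\leq2\sigma(r)+(1-\eta)^{-s}\sigma(r')$ for $r,r'\geq0$. Set
\begin{align*}
A=\Big(\frac{L_\kappa}{1-\eta}\Big)^s,\qquad\lambda=\frac{1+A}{1-\gamma^s}.
\end{align*}
Since $2\sigma(\phi(a))\leq\mu\alpha(a)$,
\begin{align*}
D(a,b,0)&\leq-(1-\mu)\alpha(a)+\big(A-\lambda(1-\gamma^s)\big)\sigma(b)\\
&=-(1-\mu)\alpha(a)-\sigma(b)\leq-\alpha_1(a+b),
\end{align*}
where $\alpha_1(r)=\min\big((1-\mu)\alpha(\frac r2),\sigma(\frac r2)\big)$. It remains to take
\begin{align*}
\sigma_1(c)=\max_{(a,b)\in[0,M]\times[0,\bar r]}\big(D(a,b,c)-D(a,b,0)\big).
\end{align*}
This function vanishes at $0$. It is continuous because $D$ is uniformly continuous on compact sets. It is strictly increasing because the maximum is attained and $D$ is strictly increasing in $c$.
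\end{proof}

We now prove Theorem \ref{th:main}.

\begin{proof}
Take $r_{\max}$, $\lambda$, $\alpha_1$ and $\sigma_1$ from the lemmas. With $\bar\alpha_1=\bar\alpha+\lambda\sigma$, we have $W(\chi)\leq\bar\alpha_1(\|\chi\|)$. Let $\rho=\bar\alpha_1^{-1}(\bar R/2)$ and choose $\nu_{\max}>0$ such that
\begin{align}
(1+\gamma)\nu_{\max}&\leq(1-\gamma)r_0,\label{eq:nu1}\\
\sigma_1(2\nu_{\max})&\leq\min\big(\bar R/2,\alpha_1(\rho)\big).\label{eq:nu2}
\end{align}
In particular $\nu\leq r_{\max}$, so $p^*_{L-1}$ is well defined. The bounds \eqref{eq:bounds} hold at time $L-1$ by hypothesis. Suppose that they hold at time $t$.

By Lemma \ref{lem:hess}, $\hat u_t$ and $p^*_{t+1}$ are well defined. By definition $\|p^*_{t+1}-\bar p\|\leq\nu$, and so $\|w_t\|\leq2\nu$. Assumption \ref{as:opt} gives
\begin{align*}
\|e_{t+1}\|&\leq\gamma\|\hat p_t-p^*_{t+1}\|+\|p^*_{t+1}-\bar p\|\\
&\leq\gamma\|e_t\|+(1+\gamma)\|p^*_{t+1}-\bar p\|.
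\end{align*}
This is \eqref{eq:err}, and $\|e_{t+1}\|\leq r_0$ follows from \eqref{eq:nu1}.

By \eqref{eq:small}, the deviation $d=\hat u_t-\kappa(x_t,\bar p)$ satisfies
\begin{align*}
\|d\|\leq\phi(\|x_t\|+\|w_t\|)+L_\kappa(\|e_t\|+\|w_t\|).
\end{align*}
Hence \eqref{eq:nominal} and \eqref{eq:err} give
\begin{align*}
W(\chi_{t+1})-W(\chi_t)\leq D(\|x_t\|,\|e_t\|,\|w_t\|).
\end{align*}
Since $\|\chi_t\|\leq\|x_t\|+\|e_t\|$, Lemma \ref{lem:scalar} yields \eqref{eq:lyap}.

Finally, combine \eqref{eq:lyap} with \eqref{eq:nu2}. If $\|\chi_t\|\geq\rho$, then $W(\chi_{t+1})\leq W(\chi_t)\leq\bar R$. Otherwise, $W(\chi_{t+1})\leq\bar R/2+\bar R/2$. In both cases
\begin{align*}
\underline\alpha(\|x_{t+1}\|)\leq W(\chi_{t+1})\leq\bar R\leq\underline\alpha(M),
\end{align*}
so \eqref{eq:bounds} holds at time $t+1$.
\end{proof}

\begin{remark}[The published statement]\label{rk:reading}
Theorem 6.1 of \cite{fns} is obtained with $M=M_0$, $\bar R=\underline\alpha(M_0)$ and $r_0=r_{\max}$. Its extra condition $K(M_0,\nu)\nu<\min(\bar\delta_0,\bar\delta)$ is not needed. Any other level $\bar R$ is covered by taking $M$ large enough. Four points of the printed statement have to be read as follows, and Section \ref{sec:ex} shows that the conclusions can fail if any one of them is ignored.
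\begin{enumerate}
\item In \cite{fns}, the routine is only assumed to have a rate $\gamma>0$, and $\gamma<\frac12$ is listed among the constants of the theorem. This is a requirement on the routine. We ask for $\gamma<1$.
\item Homogeneity is introduced for the theorem in \cite[Assumption 6.1]{fns}, and $s$ appears in the statement, but the assumption is missing from its list of hypotheses. We include it.
\item In \cite[Assumption 6.2]{fns}, inputs that make the first window observable are assumed to exist. We take them to be the inputs applied.
\item In \cite{fns}, the update is printed as $\hat p_{t+1}=\psi_t(\hat p_t)$, whereas the conclusions involve $p^*_{t+1}$. The update \eqref{eq:update} gives the conclusions as printed. For the printed update, the theorem and its proof hold with $p_t^*$ in place of $p^*_{t+1}$ in \eqref{eq:err} and in $w_t$, because $p_t^*$ is already well defined at step $t$.
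\end{enumerate}
\end{remark}

For completeness, we derive the estimates of \cite[Corollary 6.2]{fns} by a standard ISS-Lyapunov argument, see \cite{jiang}, \cite{grune}.

\begin{corollary}
In the setting of Theorem \ref{th:main}, there are $\beta\in\mathcal{KL}$ and $\zeta\in\mathcal K$ such that every trajectory covered by the theorem satisfies, for all $n\geq0$,
\begin{align*}
\|\chi_{L-1+n}\|\leq\beta(\|\chi_{L-1}\|,n)+\zeta(\|w\|_\infty),
\end{align*}
as well as $\limsup_{t\to\infty}\|e_t\|\leq\frac{1+\gamma}{1-\gamma}\nu$.
\end{corollary}

\begin{proof}
Iterating \eqref{eq:err} gives the second claim. For the first, let $W_n=W(\chi_{L-1+n})$, $\alpha_2=\frac12\alpha_1\circ\bar\alpha_1^{-1}$, $\omega=\sigma_1(\|w\|_\infty)$ and $m=\alpha_2^{-1}(\omega)$. By \eqref{eq:lyap}, $W_{n+1}\leq m+\omega$ if $W_n\leq m$, and $W_{n+1}\leq W_n-\alpha_2(W_n)$ otherwise. So the bound $W_n\leq m+\omega$ persists once it holds. If it fails at $n$, the second case has occurred at every earlier step, whence $W_n+n\alpha_2(W_n)\leq W_0$. Now $W(\chi)\geq\underline\alpha_1(\|\chi\|)$ for $\underline\alpha_1(r)=\min(\underline\alpha(\frac r2),\lambda\sigma(\frac r2))$, so we can take
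\begin{align*}
\beta(\cdot,n)&=\underline\alpha_1^{-1}\circ(\mathrm{id}+n\alpha_2)^{-1}\circ\bar\alpha_1,\\
\zeta&=\underline\alpha_1^{-1}\circ(\mathrm{id}+\alpha_2^{-1})\circ\sigma_1.
\end{align*}
\end{proof}

\begin{remark}\label{rk:interior}
It is also asserted in \cite[Proposition 4.3]{fns} that $p_t^*$ is a strict local minimiser of $C_t$ on $\mathbb R^{n_p}$. The theorem does not need this, and it can fail when $p_t^*$ is on the boundary of the ball, see Section \ref{sec:ex}. It holds when $\nu$ bounds the noise with a margin. Indeed, \eqref{eq:convex} and the optimality of $p_t^*$ on the ball give
\begin{align*}
\tfrac{\bar\delta}4\|p_t^*-\bar p\|^2\leq C_t(\bar p)-C_t(p_t^*)\leq L\|v_{t,L}\|^2.
\end{align*}
So $p_t^*$ is interior, and hence a strict local minimiser, whenever $\|v_{t,L}\|<\frac\nu2\sqrt{\bar\delta/L}$.
\end{remark}

\section{EXAMPLES: ROLE OF THE HYPOTHESES}\label{sec:ex}

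This section is not used in the proof. All variables are scalar, with $\bar p=0$, $\theta=0$, $\mathcal U=[-1,1]$ and $x_{L-1,L}=0$. Unless stated otherwise,
\begin{align*}
f(x,u,p)=u,\qquad h(x,p)=p/2,
\end{align*}
$\kappa(x,p)$ is the projection of $2p$ onto $\mathcal U$, and $\psi_t\equiv p_t^*$. For any $\sigma\in\mathcal K_\infty$, Assumption \ref{as:iss} holds with $V(x)=\sigma(|x|)$ and $\alpha=\sigma$. Since $\mathcal O\equiv L/2$, the input $\hat u_t=\kappa(x_t^0,\hat p_t)$ is feasible for $\delta'=L/2$, and we apply it. The point $p_t^*$ is the projection of $\frac2L\sum_{k=t-L+1}^tv_k$ onto $[-\nu,\nu]$. With $\sigma(r)=r$, all our assumptions hold. The following variations correspond to the items of Remark \ref{rk:reading}.

\begin{enumerate}
\item \emph{Contraction.} Let $\psi_t(p)=p_t^*+\gamma(p-p_t^*)$. Without noise, $e_{t+1}=\gamma e_t$. The rate in \eqref{eq:err} therefore cannot be better than that of the routine, and any non-zero error diverges if $\gamma>1$.

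\item \emph{Homogeneity.} Let $\sigma(r)=r\exp(-1/r)$ and $e_{L-1}=b\in(0,\frac12]$, without noise. Then $x_L=2b$, so \eqref{eq:lyap} would imply $\sigma(2b)\leq\lambda\sigma(b)$. For every $\lambda$ this fails when $b$ is small, since $\sigma(2b)/\sigma(b)=2\exp(1/(2b))$.

\item \emph{First window.} Let $L=2$, $f=(1-u)p$, $h=x$ and $\kappa=0$. The state stays at $0$ and $\mathcal O=2(1-u)^2$, so the input $0$ always achieves level $2$. If $u_0=1$ is applied instead, $C_1$ is constant and $p_1^*$ is not well defined.

\item \emph{Index.} Use $\hat p_{t+1}=\psi_t(\hat p_t)$ with $e_{L-1}=0$, and let $v_0$ be the only non-zero disturbance. Then $e_L=p^*_{L-1}\neq0$ while $p_L^*=0$, which contradicts \eqref{eq:err}.
\end{enumerate}

Concerning Remark \ref{rk:interior}, take $v_t\equiv\nu$ in the basic example. Then $p_t^*=\nu$, whereas the only local minimiser of $C_t$ on $\mathbb R$ is $2\nu$.

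\section{CONCLUSION}

The stability theorem of \cite{fns}, read as in Remark \ref{rk:reading}, follows from two noise-free facts: the Hessian of the estimation cost dominates the predicted Grammian at the true parameter, and a scalar bound on the Lyapunov increment is negative definite. Uniform continuity carries both over to small noise and initial error. As in the original work, feasibility of the observability constraint is assumed, and the admissible noise level is shown to exist but is not computed.

\end{document}
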